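# A short proof of the optimality conditions for convex vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Gong's multiplier characterizations of weakly efficient, Henig efficient, globally efficient and superefficient solutions to cone-convex vector equilibrium problems under Slater's condition. As in the original results, the ordering cone has interior points, a base, or a bounded base, according to the type of solution. The multipliers come from one Hahn–Banach extension, normalized at a point supplied by Slater's condition. Each of their properties is then read off by evaluation, with no passage to the limit and no degenerate case.

*Keywords:* Vector equilibrium problems; Lagrange multiplier; Slater's condition; Weak efficiency; Proper efficiency; Hahn–Banach theorem

## 1. Introduction

Let $X$, $Y$, $Z$ be real Hausdorff topological vector spaces, with $Y$ locally convex. We fix closed convex pointed cones $C\subset Y$ and $K\subset Z$, a nonempty convex set $X_0\subset X$, and mappings $F:X_0\times X_0\to Y$ and $g:X_0\to Z$. The feasible set is

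$$A=\{x\in X_0:\ g(x)\in K\}.$$

The vector equilibrium problem with constraints (VEPC) asks for $x\in A$ with

$$F(x,y)\notin -P\quad\text{for all }y\in A.$$

Different choices of the convex cone $P\cup\{0\}$ give different types of solution.

Under cone-convexity and Slater's condition, Gong [1] characterized four types of solution by multipliers $(y^*,z^*)$. Qiu [2] and Long, Huang and Peng [3] later treated generalized convexity, and Wei and Gong [4] treated differentiable data.

The proof in [1] separates the origin from an open set. It recovers the signs of the multipliers, the Lagrangian inequality and complementarity by separate limiting arguments, and it excludes $y^*=0$ by contradiction. This is done three times, and the Henig and superefficient cases also draw on [5,6]. There are two other standard routes to such results. A theorem of the alternative, as in [7], gives a nonzero pair $(y^*,z^*)$, after which $y^*=0$ must still be excluded. Scalarization followed by the scalar multiplier theorem [8, Section 8.3] takes two separations, and the degenerate case returns in the second.

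In this paper Slater's condition is used before the functional is constructed. Consider the convex set

$$\bigcup_{y\in X_0}\big(F(x,y)+C\big)\times\big(g(y)-K\big),$$

where $\operatorname{int}C\ne\emptyset$. The member indexed by a Slater point has an interior point in $Y\times\{0\}$. We prescribe the value $1$ there and extend by the Hahn–Banach theorem, so that $y^*\neq0$ by construction. The member indexed by the solution $x$ contains $C\times(-K)$, which gives the signs. The vertices of the members give the Lagrangian inequality. The other three characterizations follow by enlarging the cone. We obtain all results of [1, Section 3] in this way, without a theorem of the alternative, a scalar multiplier theorem, or any result of [1,5,6].

The characterizations are Gong's and the ingredients are classical; our contribution is the shorter argument. The set above appears in scalar form in [8] and is, up to signs, the extended image of Giannessi [9]. The closest use of it known to us is by García-Castaño and Melguizo Padial [10], who show for convex vector programs in normed spaces that Slater's condition rules out vertical supporting hyperplanes. An interior point above the origin plays a similar role in the usual proof that continuous convex functions have subgradients [11, Chapter I]. Treating proper efficiency by enlarged cones goes back to Henig [12] (see also [13]), and the link with superefficiency to Borwein and Zhuang [14].

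## 2. Preliminaries and definitions

All cones contain $0$. For $S\subset Y$ put $\operatorname{cone}(S)=\{ts:\ t\ge0,\ s\in S\}$. For a convex cone $D\subset Y$, let $D^*$ be the set of functionals in the topological dual $Y^*$ that are nonnegative on $D$, and define $K^*\subset Z^*$ likewise. The set $\operatorname{int}D$ is stable under multiplication by positive scalars and under addition of elements of $D$. Since a nonzero linear functional has no local minimum,

$$y^*>0\ \text{ on }\operatorname{int}D\quad\text{whenever }y^*\in D^*\setminus\{0\}.\tag{1}$$

A *base* of $C$ is a nonempty convex set $B$ with $C=\operatorname{cone}(B)$ and $0\notin\operatorname{cl}B$. We write

$$C^\sharp=\{y^*\in Y^*:\ y^*>0\text{ on }C\setminus\{0\}\},\qquad C^\Delta(B)=\{y^*\in Y^*:\ \inf y^*(B)>0\}.$$

Given a base $B$, fix as in [1] a functional $b^*\in Y^*$ with $r=\inf b^*(B)>0$, and set

$$V_B=\{u\in Y:\ |b^*(u)|<r/2\},\qquad C_U(B)=\operatorname{cone}(B+U).$$

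If $U$ is a convex neighborhood of $0$, then $C_U(B)$ is a convex cone that contains $C$ and has interior points. The symbol $\operatorname{int}C^*$ refers to the topology $\beta(Y^*,Y)$ of uniform convergence on bounded sets.

**Definition 2.1.** (See [1].) Put $F(x,A)=\{F(x,y):\ y\in A\}$. As a solution to the VEPC, a point $x\in A$ is

(i) *weakly efficient* if $F(x,A)\cap(-\operatorname{int}C)=\emptyset$, where $\operatorname{int}C\ne\emptyset$;

(ii) *Henig efficient* if $\operatorname{cone}(F(x,A))\cap(-\operatorname{int}C_U(B))=\emptyset$ for some neighborhood $U\subset V_B$ of $0$;

(iii) *superefficient* if every neighborhood $V$ of $0$ contains $\operatorname{cone}(F(x,A))\cap(U-C)$ for some neighborhood $U$ of $0$;

(iv) *globally efficient* if $F(x,A)\cap((-H)\setminus\{0\})=\emptyset$ for some pointed convex cone $H$ with $C\setminus\{0\}\subset\operatorname{int}H$.

We use the Hahn–Banach theorem in the following form [15, Theorem 3.2]. If $p$ is a sublinear functional on a real vector space, then a linear functional dominated by $p$ on a subspace has a linear extension dominated by $p$ everywhere. The next lemma is the textbook supporting hyperplane argument with its normalization retained.

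**Lemma 2.1.** *Let $M$ be a convex set in a real topological vector space, with $a\in\operatorname{int}M$ and $0\notin\operatorname{int}M$. Then some continuous linear functional $\ell$ satisfies $\ell(a)=1$ and $\ell\ge0$ on $M$.*

**Proof.** The Minkowski functional $p$ of the convex neighborhood $N=a-M$ of $0$ is nonnegative and sublinear, with $p\le1$ on $N$ and $p\ge 1$ outside $\operatorname{int}N$. Thus $p(a)\ge1$, and $ta\mapsto t$ extends to a linear $\ell\le p$. The inequality $\ell\le1$ on $a-M$ shows both that $\ell$ is continuous and that $\ell\ge0$ on $M$. □

## 3. Optimality condition

Our hypothesis is that of [1].

**(A)** *There is $x_0\in X_0$ with $g(x_0)\in\operatorname{int}K$. For all $x,y,y'\in X_0$ and $t\in[0,1]$, we have $F(x,x)=0$ and*

$$tF(x,y)+(1-t)F(x,y')\in F\big(x,ty+(1-t)y'\big)+C,$$

$$tg(y)+(1-t)g(y')\in g\big(ty+(1-t)y'\big)-K.$$

The two inclusions say that $F(x,\cdot)$ is $C$-convex and $g$ is $K$-concave.

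We call $y^*\in Y^*$ a *multiplier at* $x\in A$ if there is $z^*\in-K^*$ such that

$$z^*(g(x))=0,\qquad y^*(F(x,x))+z^*(g(x))=\min_{y\in X_0}\big\{y^*(F(x,y))+z^*(g(y))\big\}.\tag{2}$$

For $z^*\in -K^*$ we have $z^*\circ g\le0$ on $A$. Since $F(x,x)=0$, condition (2) is therefore equivalent to

$$y^*(F(x,y))+z^*(g(y))\ge0\quad\text{for all }y\in X_0,\tag{3}$$

because $y=x$ in (3) forces $z^*(g(x))=0$. It also follows that every multiplier satisfies

$$y^*\ge0\quad\text{on }\operatorname{cone}(F(x,A)).\tag{4}$$

**Theorem 3.1.** *Suppose that* (A) *holds and $x\in A$. Let $D\supset C$ be a convex cone in $Y$ with $\operatorname{int}D\neq\emptyset$. Then $F(x,A)\cap(-\operatorname{int}D)=\emptyset$ if and only if $D^*\setminus\{0\}$ contains a multiplier at $x$.*

*In particular, when $\operatorname{int}C\ne\emptyset$, the point $x$ is weakly efficient if and only if $C^*\setminus\{0\}$ contains a multiplier at $x$.*

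**Proof.** Sufficiency follows from (1) and (4). For necessity, put

$$M_y=\big(F(x,y)+D\big)\times\big(g(y)-K\big),\qquad M=\bigcup_{y\in X_0}M_y .$$

By (A), $tM_y+(1-t)M_{y'}\subset M_{ty+(1-t)y'}$ for $t\in[0,1]$, so $M$ is convex. Fix $e\in\operatorname{int}D$. As $g(x_0)\in\operatorname{int}K$, the point

$$a=\big(F(x,x_0)+e,\ 0\big)$$

is interior to $M_{x_0}$. The origin is not interior to $M$, since $(-te,0)\in M_y$ with $t>0$ would give $y\in A$ and $F(x,y)\in-te-D\subset-\operatorname{int}D$.

By Lemma 2.1, some $(y^*,z^*)\in Y^*\times Z^*$ equals $1$ at $a$ and is nonnegative on $M$. Its value at $a$ gives $y^*\ne0$. Its values on $D\times(-K)\subset M_x$ give $y^*\in D^*$ and $z^*\in-K^*$. Its values at $(F(x,y),g(y))\in M_y$ give (3). □

This proves [1, Theorem 3.1]. The remaining characterizations need no further separation.

**Theorem 3.2.** *Suppose that* (A) *holds and $B$ is a base of $C$. A point $x\in A$ is Henig efficient if and only if $C^\Delta(B)$ contains a multiplier at $x$.*

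**Proof.** Let $x$ be Henig efficient, and shrink the neighborhood $U$ of Definition 2.1(ii) to a convex one. Theorem 3.1 with $D=C_U(B)$ gives a multiplier $y^*\ne0$ that is nonnegative on $B+U$. Choose $u\in U$ with $y^*(u)<0$. Then $\inf y^*(B)\ge-y^*(u)>0$.

Conversely, let $y^*$ be a multiplier with $t=\inf y^*(B)>0$, and put $U=\{u\in V_B:\ |y^*(u)|<t\}$. Then $y^*\in C_U(B)^*\setminus\{0\}$, so $x$ is Henig efficient by (1) and (4). □

**Corollary 3.1.** *Suppose that* (A) *holds and $C$ has a bounded base $B$. A point $x\in A$ is superefficient if and only if $\operatorname{int}C^*$ contains a multiplier at $x$.*

**Proof.** First, $\operatorname{int}C^*=C^\Delta(B)$. Indeed, if $t=\inf y^*(B)>0$, then $C^*$ contains the neighborhood $\{y^*+w^*:\ \sup_B|w^*|<t\}$ of $y^*$. If $y^*\in\operatorname{int}C^*$, then $y^*-\varepsilon b^*\in C^*$ for some $\varepsilon>0$, so $y^*\ge\varepsilon r$ on $B$.

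Let $x$ be superefficient. Choose a convex symmetric neighborhood $U\subset V_B$ of $0$ with

$$\operatorname{cone}(F(x,A))\cap(U-C)\subset V_B.$$

The set $-(B+U)$ lies in $U-C$, and it misses $V_B$ because $b^*>r/2$ on $B+U$. Hence it misses $\operatorname{cone}(F(x,A))$, and this cone meets $-C_U(B)$ only at $0$. By (1) applied to $b^*$, we have $0\notin\operatorname{int}C_U(B)$. So $x$ is Henig efficient, and Theorem 3.2 gives the multiplier.

Conversely, let $y^*\in C^\Delta(B)$ be a multiplier, scaled so that $y^*\ge1$ on $B$. Given a neighborhood $V$ of $0$, take a continuous seminorm $q$ with $\{q<1\}\subset V$, and put

$$m=\sup q(B)<\infty,\qquad U=\{u\in Y:\ q(u)+m|y^*(u)|<1\}.$$

If $u-sb\in\operatorname{cone}(F(x,A))$ with $u\in U$, $s\ge0$ and $b\in B$, then (4) gives $s\le y^*(u)$. Thus $q(u-sb)\le q(u)+ms<1$, and $u-sb\in V$. □

**Theorem 3.3.** *Suppose that* (A) *holds and $C\neq\{0\}$, as is the case when $C$ has a base. A point $x\in A$ is globally efficient if and only if $C^\sharp$ contains a multiplier at $x$.*

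**Proof.** Let $H$ be as in Definition 2.1(iv). It contains $C$ and has interior points. Being pointed, it differs from $Y$, so $0\notin\operatorname{int}H$. Theorem 3.1 with $D=H$ therefore gives a multiplier in $H^*\setminus\{0\}$, and this multiplier lies in $C^\sharp$ by (1).

Conversely, if $y^*\in C^\sharp$ is a multiplier, then (4) shows that $H=\{u\in Y:\ y^*(u)>0\}\cup\{0\}$ meets the requirements of Definition 2.1(iv). □

## 4. Application

The choice $F(x,y)=(Tx)(y-x)$, where each $Tx:X\to Y$ is a bounded linear mapping, gives the vector variational inequality with constraints (VVIC). The choice $F(x,y)=f(y)-f(x)$ gives the vector optimization problem with constraints (VOPC). We recover the results of [1, Section 4]. Fix one row of the following table and assume its hypothesis.

| Type of solution | Hypothesis on $C$ | Set $S$ |
|---|---|---|
| weakly efficient | $\operatorname{int}C\ne\emptyset$ | $C^*\setminus\{0\}$ |
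| Henig efficient | $C$ has a base $B$ | $C^\Delta(B)$ |
| superefficient | $C$ has a bounded base | $\operatorname{int}C^*$ |
| globally efficient | $C$ has a base | $C^\sharp$ |

**Theorem 4.1.** *Let $g$ be $K$-concave with $g(x_0)\in\operatorname{int}K$ for some $x_0\in X_0$, and let $T$ be defined on $A$. A point $x\in A$ is a solution of the chosen type to the VVIC if and only if there are $y^*\in S$ and $z^*\in-K^*$ such that $z^*(g(x))=0$ and $x$ minimizes $y\mapsto y^*((Tx)(y-x))+z^*(g(y))$ on $X_0$.*

**Proof.** Extend $T$ by zero to $X_0$. Then $F$ is affine in its second variable and vanishes on the diagonal. So (A) holds and Section 3 applies. □

**Theorem 4.2.** *Let $g$ be as in Theorem 4.1, and let $f:X_0\to Y$ be $C$-convex. A point $x\in A$ is a solution of the chosen type to the VOPC if and only if there are $y^*\in S$ and $z^*\in-K^*$ such that $z^*(g(x))=0$ and $x$ minimizes $y^*\circ f+z^*\circ g$ on $X_0$.*

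**Proof.** Again (A) holds. Apply Section 3 and add $y^*(f(x))$ to both sides of the second equality in (2). □

In [1] the domain of $f$ is written as $A$, but the minimum over $X_0$ requires $f$ to be given on $X_0$, as above.

Our first example shows that Theorem 3.1 itself contains a form of the Hahn–Banach theorem. The second shows that the proof also works in a case where the open set used in [1] is empty.

**Example 4.1.** Let $w$ be a unit vector in a real normed space $E$. Take

$$Y=E\times\mathbb R,\quad C=\{(v,s):\ \|v\|\le s\},\quad X_0=X=Z=\mathbb R,\quad K=[0,\infty),$$

with $g\equiv1$ and $F(x,y)=(y-x)(w,1)$. Then $0$ is weakly efficient. A multiplier $(v^*,\alpha)\in C^*\setminus\{0\}$ has $\|v^*\|\le\alpha$, so $\alpha>0$. Condition (2) gives $z^*=0$ and $v^*(w)+\alpha=0$. Thus $-v^*/\alpha$ is a functional of norm one that equals $1$ at $w$.

**Example 4.2.** Let $X_0=X$ and $K=\{0\}$, and let $g$ be an open affine mapping. Keep the assumptions on $F$ in (A), and suppose that $F(x,\cdot)$ is continuous at $x\in A$. With $D$, $e$ and $M$ as in the proof of Theorem 3.1, the set $N=\{y:\ F(x,y)\in e-D\}$ is a neighborhood of $x$, and $M\supset(e+D)\times g(N)$. Hence $a=(2e,0)$ is interior to $M$. Slater's condition served only to supply such a point, so all four characterizations hold at $x$ for the equality constraint $g(y)=0$, under the same hypotheses on $C$.
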